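\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{On the Number of Hops that Graph-Augmented MLPs Need\\ to Identify Almost All Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taking graph identification as the measure of expressive power, this work determines how many hops a Graph-Augmented Multi-Layer Perceptron (GA-MLP) needs to match a Graph Neural Network (GNN) on typical inputs. Consider graphs with $n$ nodes and $d$ binary features per node, where $d$ lies between a large absolute constant and $n/\log n$. Two GNN layers identify almost every such graph up to isomorphism. For GA-MLPs built on powers of the adjacency matrix, we prove that $\Theta(\sqrt{n/(d\log n)})$ hops are necessary and sufficient. The counting lower bound is therefore tight, whereas arguments based on linear algebra require on the order of $n/d$ hops. The main tool is a Littlewood--Offord inequality of optimal order for the Krylov vectors of a random graph, which holds for all $\{0,\pm1\}$-valued starting vectors at once. Without node features, we obtain the threshold $\Theta(\sqrt{n/\log n})$ for walk counts to a constant number of high-degree nodes, and we show that plain walk counts of length up to $K\geq200$ induce $\exp(\Theta(\min\{nK^2\log n,n^2\}))$ equivalence classes of graphs.
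\end{abstract}

\section{Introduction}
A popular way to simplify Graph Neural Networks (GNNs) is to propagate the node features through fixed linear operators and to learn only a node-wise function of the result \citep{wu,rossi}. \citet{chen} named such models \emph{Graph-Augmented MLPs (GA-MLPs)} and proved that they are far weaker than GNNs as functions on rooted graphs. As isomorphism tests, however, the two families looked alike on average: Proposition 2 of that work gives a GA-MLP with two operators that distinguishes almost all pairs of graphs.

A stronger requirement is to \emph{identify} a typical graph, that is, to distinguish it from every non-isomorphic graph. GNNs of constant depth meet this requirement \citep{babai,xu}. For GA-MLPs with the operators $I,A,\dots,A^K$, which are the baseline of \citet{chen}, the known bounds are far apart. On graphs without features, $K=o(\sqrt{n/\log n})$ hops fail by counting \citep{verbitsky}, while $K=n-1$ hops succeed \citep{orourke,liu}. The upper bound comes from solving a linear system for $A$. With $d$ features per node, that system has $ndK$ equations and $\binom n2$ unknowns, so this approach cannot work with $o(n/d)$ hops.

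In this work, we show that the counting bound gives the correct order once $d$ exceeds an absolute constant. At that many hops the linear system is highly underdetermined, and yet it has only one solution with entries in $\{0,1\}$. The reason is that the $k$th hop reveals on the order of $k\log n$ new bits per node and feature, even though all hops reuse the same matrix.

Our contributions are:
\begin{itemize}
\item Proving that GA-MLPs identify almost all graphs with $d$ binary features at $\Theta(\sqrt{n/(d\log n)})$ hops and no earlier, for $d$ between an absolute constant and $n/\log n$.
\item Proving an anti-concentration bound $n^{-\Omega(k^2)}$ for random subset sums of the rows of $[x,Ax,\dots,A^{k-1}x]$, simultaneously for all nonzero $x\in\{0,\pm1\}^n$.
\item Transferring the threshold to graphs without features, using operators that depend only on the topology.
\item For plain walk counts, finding the order of the logarithm of the number of equivalence classes, as well as the number of hops that rules out all nearby graphs.
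\end{itemize}

\section{Related Works}
\paragraph{Expressive power of GNNs and GA-MLPs}
GNNs of depth $K$ can match $K$ iterations of the Weisfeiler--Lehman (WL) test \citep{xu,morris}. Two iterations give distinct colors to all nodes of almost every graph \citep{babai}, and a third then identifies the graph. \citet{chen} construct graphs that WL distinguishes but powers of $A$ do not, and \citet{flora} give worst-case separations for truncated walk encodings. We study typical graphs.

\paragraph{Walk matrices}
The walk matrix $[\one,A\one,\dots,A^{n-1}\one]$ is invertible for almost all graphs \citep{orourke}, in which case it determines $A$ \citep{liu}. Recent work treats walk matrices of corank two \citep{zhu} and uses the full walk matrix to study the generalized spectrum \citep{xiang}. Closest to us, \citet{verbitsky} prove that walks of length at most three give a canonical labeling of almost all graphs, and they note the counting obstruction to identification. Our lower bounds are adaptations of that observation; the new part is the matching upper bounds. The endpoint $d\asymp n/\log n$ corresponds to the coin-weighing problem of \citet{erdos}.

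\paragraph{Anti-concentration for random matrices}
\citet{peng} and \citet{nie} bound the condition numbers of random Krylov matrices, and \citet{eberhard} analyze trajectories of vectors under random matrices over finite fields. We need arithmetic information about trajectories under a $0/1$ matrix, and borrow three ideas from the study of singularity probabilities. The first is the bound of \citet{hunter} on large coranks, which builds on \citet{kahn}. Our Lemmas~\ref{lem:lazy} and~\ref{lem:corank} adapt it to another distribution of entries. The second is to count vectors by their concentration probability \citep{ferber}, using containers \citep{cmmm} and the Fourier method of \citet{halasz}. The third is to compare a symmetric matrix with a lazier one whose diagonal blocks vanish \citep{cjms}.

\section{Background}
\subsection{Notations}
Graphs are simple, have node set $[n]=\{1,\dots,n\}$, and are represented by their adjacency matrices $A$. Let $\mathcal G_{n,d}$ be the set of pairs $(A,X)$ with node features $X\in\{0,1\}^{n\times d}$. Isomorphisms must preserve features. Random graphs and features are uniformly distributed, and ``almost all'' means a fraction $1-o(1)$. We write $\one$ for the all-ones vector, $W_i$ for the $i$th row of a matrix $W$, and $W_T$ for the submatrix of rows indexed by $T$. Logarithms are natural, and $n$ is assumed sufficiently large. We set
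\begin{equation}
\kappa=\sqrt{\frac{n}{d\log n}}~,\qquad K_*=\left\lfloor 10^{-3}\sqrt{\frac{n}{\log n}}\right\rfloor,\qquad \gamma=\frac1{20000}~,\qquad d_0=10^{11}~.
\end{equation}
The constants are given so that the proofs can be checked, and have not been optimized.

\subsection{GNNs and GA-MLPs}
A GNN of depth $K$ updates each node $K$ times from its own state and the multiset of its neighbors' states, and then applies a permutation-invariant readout. A GA-MLP with operator family $\Omega$ computes $\omega(A)\varphi(X)$ for each $\omega\in\Omega$, where $\varphi$ acts node-wise. It concatenates the results, applies a node-wise MLP, and then applies a readout.

Unless stated otherwise, a \emph{$K$-hop GA-MLP} has $\Omega=\{I,A,\dots,A^K\}$ and $\varphi$ equal to the identity, so that its augmented features are
\begin{equation}
F_K(A,X)=[X,AX,\dots,A^KX]~.
\end{equation}
As in \citet{chen}, arithmetic is exact and widths are unrestricted. Two graphs can thus be distinguished if and only if their augmented features differ as multisets of rows. A family of models \emph{identifies} a graph if it distinguishes that graph from every non-isomorphic graph with the same number of nodes and the same feature space.

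\section{Expressive Power as Graph Identification}
We first note that the operators $\{D,AD^{-\alpha}\}$ in Proposition 2 of \citet{chen}, with $D$ the degree matrix, identify almost no featureless graphs. The features they produce are determined by how many neighbors of each degree each node has. In almost all graphs, every degree is within $\sqrt{n\log n}$ of $n/2$, which leaves $\exp(O((n\log n)^{3/2}))$ possibilities for $2^{\Theta(n^2)}$ isomorphism classes.

The same reasoning applies to powers of $A$. Since $F_K(A,X)$ can be written with $O(ndK^2\log n)$ bits, identification requires $K=\Omega(\kappa)$. Our main result, proved in Appendix~\ref{app:main}, is that this order is attained.

\begin{proposition}\label{prop:main}
Let $d_0\leq d\leq n/\log n$.
\begin{enumerate}
\item[(i)] If $K\geq200\kappa$, then $K$-hop GA-MLPs identify all but a fraction $e^{-\Omega(n)}$ of $\mathcal G_{n,d}$.
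\item[(ii)] If $K\leq\kappa/2$, then they identify only a fraction $e^{-\Omega(n^2)}$ of $\mathcal G_{n,d}$.
\item[(iii)] GNNs of depth $2$ identify almost all of $\mathcal G_{n,d}$.
\end{enumerate}
\end{proposition}

\citet{chen} also consider features from a finite alphabet together with a learnable $\varphi$. The dependence on $n$ is the same in that setting.

\begin{corollary}\label{cor:alphabet}
Fix a finite alphabet $\mathcal X$ with $|\mathcal X|\geq2^{d_0}$ and allow arbitrary $\varphi$. Then $\Theta(\sqrt{n/\log n})$ hops are necessary and sufficient for GA-MLPs to identify almost all graphs with features in $\mathcal X$.
\end{corollary}

To see what (i) requires, suppose that $F_K(A,X)=F_K(A',X)$ with $A'\neq A$. A nonzero row $x$ of $A'-A$ lies in $\{0,\pm1\}^n$, and each column of $X$ is orthogonal to $x,Ax,\dots,A^{K-1}x$. We must exclude this for all $3^n-1$ choices of $x$, so we need a strong bound that is uniform in $x$. For later use, we also cover the \emph{Seidel matrix} $S=\one\one^\top-I-2A$.

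\begin{proposition}\label{prop:krylov}
Let $M$ be the adjacency matrix or the Seidel matrix of a random graph, and let $V_k(x)=[x,Mx,\dots,M^{k-1}x]$. With probability $1-e^{-\Omega(n)}$, the following holds for all nonzero $x\in\{0,\pm1\}^n$ and all $2\leq k\leq K_*$:
\begin{equation}\label{eq:anti}
\max_{b}\ \PP_\xi\big(\xi^\top V_k(x)=b\big)\leq n^{-\gamma k^2}~,
\end{equation}
where $\xi$ is uniform on $\{0,1\}^n$.
\end{proposition}

The bound is optimal up to the value of $\gamma$, because $\xi^\top V_k(x)$ takes only $n^{O(k^2)}$ values. In comparison, bounds that use only linear independence among the rows cannot go below $n^{-O(k)}$.

We prove Proposition~\ref{prop:krylov} in Appendix~\ref{app:krylov}. The idea is to give each integer matrix $V$ a weight $Q(V)$ that bounds the probability of any prescribed value of $MV$. We show that the weights of all non-degenerate $n\times k$ matrices of bounded size sum to $n^{-\Omega(kn)}$. On the other hand, a given matrix is a Krylov matrix of $M$ with probability at most the weight of its first $k-1$ columns. By a union bound, the $k$th column of every Krylov matrix must therefore lower the weight by a factor $n^{\Omega(kn)}$. Multiplying these factors and taking an $n$th root gives (\ref{eq:anti}).

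\section{Expressive Power without Node Features}
When $X=\one$, the neighborhoods of a few nodes can play the role of random features. Let $P_s$ be the diagonal $0/1$ matrix that selects the nodes whose degree is the $s$th largest among the distinct degrees, with $P_s=0$ if there are fewer than $s$ of these. The operators $A^kP_s$ are equivariant and depend only on the topology. In Appendix~\ref{app:anchor}, we prove:

\begin{proposition}\label{prop:anchor}
Fix $d\geq d_0$. GA-MLPs with $\Omega=\{A^kP_s:0\leq k\leq K,\ s\in[d]\}$ identify almost all featureless graphs if $K\geq200\kappa+2$, and almost none if $K\leq\kappa/2$.
\end{proposition}

For the plain walk counts $F_K(A,\one)$, we do not know whether $O(\sqrt{n/\log n})$ hops identify almost all graphs. Nonetheless, this is the correct scale for two related questions, the first of which uses the measure of expressive power adopted by \citet{chen}. The proof is in Appendix~\ref{app:plain}.

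\begin{proposition}\label{prop:plain}
Consider $K$-hop GA-MLPs on featureless graphs with $n$ nodes.
\begin{enumerate}
\item[(i)] Uniformly over $K\geq200$, they induce $\exp(\Theta(\min\{nK^2\log n,n^2\}))$ equivalence classes.
\item[(ii)] There is an absolute constant $\epsilon>0$ such that for almost all $A$, every $A'\neq A$ with $F_{K_*}(A',\one)=F_{K_*}(A,\one)$ differs from $A$ in more than $\epsilon n^2$ entries. In contrast, if $K=o(\sqrt{n/\log n})$, then almost every $A$ shares $F_K(A,\one)$ with a non-isomorphic graph that differs from it in at most $\epsilon n^2$ entries.
\end{enumerate}
\end{proposition}

\section{Conclusions}
We have determined how far the average-case power of GA-MLPs extends from distinguishing pairs to identifying graphs. With sufficiently many node features, powers of the adjacency matrix need $\Theta(\sqrt{n/(d\log n)})$ hops to achieve what two GNN layers achieve. At this threshold, each node holds only a constant times as many bits as its row of the adjacency matrix.

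These results are asymptotic statements about representation, and they give no efficient way to recover the graph. The constant $d_0$ is also very large. It arises because each feature contributes a factor of only $e^{-cn}$, for a small $c$, against a union bound of size $3^n$. Whether one binary feature, or none, gives the same threshold for $\{I,A,\dots,A^K\}$ remains open.

\appendix
\section{Additional notations}
Write $e(t)=\exp(2\pi\mathrm it)$, and let $\|t\|$ be the distance from $t$ to $\ZZ$. Integrals are over tori $(\mathbb R/\ZZ)^k$ with the uniform probability measure. Subspaces and ranks are over $\mathbb Q$ unless stated otherwise. We will often use
\begin{equation}\label{eq:elem}
e^{-y}\leq1-y/2\quad\text{and}\quad(1+e^{-y})/2\leq e^{-y/4}\qquad(0\leq y\leq1)~.
\end{equation}

For $0<\lambda\leq1$, let $\mu_\lambda$ be the law of the difference of two independent Poisson variables with mean $\lambda/4$. Its characteristic function is
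\[
\psi_\lambda(t)=\EE_{a\sim\mu_\lambda}e(at)=\exp(-\lambda\sin^2\pi t)~,
\]
and $|\cos\pi t|\leq\psi_{1/2}(t)\leq\psi_{1/4}(t)$. For $W\in\ZZ^{m\times k}$, define
\begin{equation}\label{eq:p}
p_\lambda(W)=\PP_{a\sim\mu_\lambda^m}(a^\top W=0)=\int\prod_{i=1}^m\psi_\lambda(W_i\cdot\theta)\,d\theta~.
\end{equation}
The integral shows that $p_\lambda(W)\geq e^{-\lambda m}$, and that $p_\lambda(W)$ does not decrease when rows are deleted or $\lambda$ is lowered. For a subspace $U\subseteq\mathbb Q^m$, we abbreviate $\mu_\lambda^m(U)$ to $\mu_\lambda(U)$.

An integer matrix is \emph{bounded} if its entries have absolute value at most $N=n^{K_*}$. Put $H=\exp(2\cdot10^{-6}n)$, so that $(2N+1)^k\leq H$ for $k\leq K_*$. A subspace of dimension $j$ projects injectively onto some $j$ coordinates. Hence, for $k\leq K_*$,
\begin{equation}\label{eq:H}
\text{at most $H^j$ bounded matrices have all $k$ columns in a given $j$-dimensional subspace.}
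\end{equation}

Split $[n]$ into fixed sets $I_1,I_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Let $Y$ be an $I_1\times I_2$ matrix with independent $\mu_{1/4}$ entries. The \emph{weight} of $V\in\ZZ^{n\times k}$ is
\begin{equation}\label{eq:Q}
Q(V)=\PP\big(Y^\top V_{I_1}=0,\ YV_{I_2}=0\big)=\int\prod_{i\in I_1,\,j\in I_2}\psi_{1/4}(\theta_i\cdot V_j+\theta_j\cdot V_i)\,d\theta_1\cdots d\theta_n~.
\end{equation}
A matrix with $k$ columns is \emph{spread} if its rank is at least $k/4$ after any deletion of at most $n/10$ rows. It is \emph{half-spread} if its rank is at least $k/8$ after any deletion of at most $n/20$ rows. By subadditivity of rank, if $V$ is spread, then $V_{I_1}$ or $V_{I_2}$ is half-spread.

\section{Proof of Proposition \ref{prop:krylov}}\label{app:krylov}
\subsection{Large coranks}
The next two lemmas are the analogues for $\mu_\lambda$ of Proposition 2.1 and Theorem 1.1 of \citet{hunter}, which concern random signs. The proof of the second follows theirs.

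\begin{lemma}\label{lem:lazy}
If $U\subseteq\mathbb Q^m$ has codimension $j$, then $\mu_\lambda(U)\leq e^{-\lambda j/8}\mu_{\lambda/8}(U)\leq e^{-\lambda j/8}$.
\end{lemma}
\noindent\textit{Proof of Lemma \ref{lem:lazy}:}
Let the columns of $W\in\ZZ^{m\times j}$ be a basis of the lattice $U^\perp\cap\ZZ^m$, so that $\mu_\lambda(U)=p_\lambda(W)$. The matrix $W$ has rank $j$ modulo $2$, since otherwise half of a nonempty sum of its columns would lie in the lattice. Choose a set $R$ of $j$ rows that are independent modulo $2$.

In (\ref{eq:p}), replace $\theta$ by $\theta+\delta$ and average over $\delta\in\{0,1/2\}^j$. Write $t_i=W_i\cdot\theta$. Since $\sin^22\pi t\leq4\min\{\sin^2\pi t,\cos^2\pi t\}$, the factor of a row $i\notin R$ is at most $\psi_{\lambda/8}(2t_i)$ for every $\delta$. For $i\in R$, the shifts $W_i\cdot\delta$ are independent and uniform on $\{0,1/2\}$ modulo $1$. By convexity and (\ref{eq:elem}), each such row contributes
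\[
\frac{e^{-\lambda\sin^2\pi t_i}+e^{-\lambda\cos^2\pi t_i}}2\leq\frac{1+e^{-\lambda}}2\leq e^{-\lambda/4}\leq e^{-\lambda/8}\psi_{\lambda/8}(2t_i)~.
\]
The lemma follows because $\theta\mapsto2\theta$ preserves the uniform measure. \hfill$\square$

\begin{lemma}\label{lem:corank}
Fix $\lambda\in(0,1]$ and let $m$ be large. For every $j$, an $m\times m$ matrix with independent $\mu_\lambda$ entries has corank $j$ with probability at most $2^{m+2}e^{-\lambda jm/256}$.
\end{lemma}
\noindent\textit{Proof of Lemma \ref{lem:corank}:}
Put $\beta=\lambda/256$. Call a subspace $U$ of codimension $j$ \emph{thin} if $\mu_\lambda(U)\leq e^{-\beta m}$. If the row space is thin, then some $m-j$ rows span a thin subspace that contains the other $j$ rows. This has probability at most $2^me^{-\beta jm}$.

Now fix $U$ that is not thin. Let $s=\lfloor m/2\rfloor$, and draw $z_1,\dots,z_s\sim\mu_{\lambda/8}^m$ independently of each other and of the matrix. By Lemma~\ref{lem:lazy}, $\mu_{\lambda/8}(U)>e^{-\beta m}$, whereas any subspace of dimension below $s$ has $\mu_{\lambda/8}$-measure at most $e^{-2\beta m}$. So the $z_i$ are linearly independent elements of $U$ with probability at least
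\[
\mu_{\lambda/8}(U)^s(1-e^{-\beta m})^s\geq\tfrac12\mu_{\lambda/8}(U)^s~.
\]
If this happens and the row space is $U$, then the $z_i$ together with some $m-s$ rows span $U$, and the remaining $s$ rows lie in $U$. Let $w(U)$ be the probability that the $z_i$ and the first $m-s$ rows span $U$. We obtain
\[
\PP(\text{row space}=U)\cdot\tfrac12\mu_{\lambda/8}(U)^s\leq2^m\,w(U)\,\mu_\lambda(U)^s~.
\]
Since $\sum_Uw(U)\leq1$, Lemma~\ref{lem:lazy} bounds the total probability of these subspaces by $2^{m+1}e^{-\lambda js/8}\leq2^{m+1}e^{-\beta jm}$. \hfill$\square$

\subsection{The total weight of spread matrices}
Lemma~\ref{lem:corank} saves a factor $e^{-\Omega(n)}$ per dimension of the kernel. For the tight threshold we need $n^{-\Omega(n)}$, and the next lemma supplies the improvement.

\begin{lemma}\label{lem:container}
Let $L$ be a prime, and let $\theta$ be a random point of $(\mathbb R/\ZZ)^k$ with density at most $1/p$. Let $C\subseteq\ZZ^k$ be a finite set of rank $r$ such that $\EE\|u\cdot\theta\|\leq1/(100L)$ for all $u\in C$. Then $|C|\leq8p^{-1}(9/L)^r$.
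\end{lemma}
\noindent\textit{Proof of Lemma \ref{lem:container}:}
Let $\Lambda$ be the group generated by $C$. Choose $b_1,\dots,b_r\in C$ that form a basis of $\Lambda/L\Lambda\cong\mathbb F_L^r$. The vectors $Lu+\sum_j\ell_jb_j$, for $u\in C$ and integers $0\leq\ell_j<L$, are distinct: reduction modulo $L\Lambda$ determines the $\ell_j$, and these determine $u$. With $z=1-1/L$, define
\[
g(\theta)=\Big(\sum_{u\in C}e(Lu\cdot\theta)\Big)\prod_{j=1}^r\Big(\sum_{\ell=0}^{L-1}z^\ell e(\ell b_j\cdot\theta)\Big)~.
\]
By Parseval's identity, $\EE|g(\theta)|^2\leq p^{-1}|C|L^r$.

By Markov's inequality, with probability at least $1/2$ we have both
\[
\sum_{u\in C}L\|u\cdot\theta\|\leq|C|/25\qquad\text{and}\qquad\sum_{j=1}^rL\|b_j\cdot\theta\|\leq r/25~.
\]
On this event, the first factor of $g$ has modulus at least $(1-2\pi/25)|C|\geq|C|/2$. For every real $t$,
\[
\Big|\sum_{\ell=0}^{L-1}z^\ell e(\ell t)\Big|=\frac{|1-z^Le(Lt)|}{|1-ze(t)|}\geq\frac{1/2}{1/L+2\pi\|t\|}\geq\frac L2\,e^{-2\pi L\|t\|}~,
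\]
so the product of the other factors has modulus at least $(L/2)^re^{-2\pi r/25}\geq(L/3)^r$. Thus $\EE|g(\theta)|^2\geq\frac18|C|^2(L/3)^{2r}$. Comparing the two bounds proves the lemma. \hfill$\square$

\begin{lemma}\label{lem:half}
For $m\in\{n_1,n_2\}$ and $1\leq k\leq K_*$, the sum of $p_{1/4}(W)^m$ over all bounded half-spread $W\in\ZZ^{m\times k}$ is at most $n^{-kn/250}$.
\end{lemma}
\noindent\textit{Proof of Lemma \ref{lem:half}:}
Let $\eta=n^{-1/4}$, let $L$ be a prime between $n^{1/10}$ and $2n^{1/10}$, and let $T_0$ consist of the first $\lceil n/40\rceil$ row indices. To each $W$, assign a set $T$ with $T_0\subseteq T\subseteq[m]$ that minimizes $e^{\eta|T|}p_{1/4}(W_T)$. We group the matrices by the pair $(T,W_T)$. Fix a nonempty group, and write $t=|T|$ and $p=p_{1/4}(W_T)$.

Let $\theta$ have density $p^{-1}\prod_{i\in T}\psi_{1/4}(W_i\cdot\theta)$. Let $C$ be the set of bounded $u\in\ZZ^k$ with $\EE\|u\cdot\theta\|\leq1/(100L)$, and let $r$ be its rank. Both depend only on the group. For $W$ in the group and $i\notin T$, minimality gives
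\[
\EE\,\psi_{1/4}(W_i\cdot\theta)=p_{1/4}(W_{T\cup\{i\}})/p\geq e^{-\eta}\geq1-\eta~.
\]
By (\ref{eq:elem}) and $|\sin\pi y|\geq2\|y\|$, we have $\psi_{1/4}(y)\leq1-\|y\|^2/2$. Hence $\EE\|W_i\cdot\theta\|\leq\sqrt{2\eta}\leq1/(100L)$, that is, $W_i\in C$. The group thus has at most $|C|^{m-t}$ members, each with $p_{1/4}(W)\leq p$. By Lemma~\ref{lem:container}, it contributes at most
\begin{equation}\label{eq:group}
p^m|C|^{m-t}\leq8^m\,p^t\,(9/L)^{r(m-t)}~.
\end{equation}
We claim that this is at most $8^mn^{-kn/240}p_{1/16}(W_T)^t$, and distinguish two cases.

\begin{itemize}
\item $t\leq n/20$. Since $W$ is half-spread, $r\geq k/8$. The claim follows from $m-t\geq0.4n$, $9/L\leq n^{-1/12}$ and $p\leq p_{1/16}(W_T)$.
\item $t>n/20$. Then $|T\setminus T_0|\geq n/50$. Form $T'$ from $T$ by deleting each element of $T\setminus T_0$ independently with probability $1/2$. Averaging over $T'$ in (\ref{eq:p}) replaces the corresponding factors by $(1+\psi_{1/4})/2\leq\psi_{1/16}$. By minimality of $T$ and Jensen's inequality,
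\[
p_{1/16}(W_T)\geq\EE\,p_{1/4}(W_{T'})\geq p\,\EE\,e^{\eta|T\setminus T'|}\geq p\,e^{\eta n/100}~.
\]
So $p^t\leq\exp(-n^{7/4}/2000)\,p_{1/16}(W_T)^t$. The claim follows because $kn\log n=o(n^{7/4})$.
\end{itemize}

It remains to sum over the groups. For fixed $T$, the sum of $p_{1/16}(W_T)^t$ over all bounded $W_T$ equals the expected number of bounded $t\times k$ matrices annihilated by a $t\times t$ matrix with independent $\mu_{1/16}$ entries. By (\ref{eq:H}) and Lemma~\ref{lem:corank}, this is at most
\[
\sum_{j=0}^tH^j\,2^{t+2}e^{-jt/4096}\leq(t+1)2^{t+2}~,
\]
where $H\leq e^{t/4096}$ holds because $t\geq n/40$. There are at most $2^m$ sets $T$, so the total is at most $e^{O(n)}n^{-kn/240}\leq n^{-kn/250}$. \hfill$\square$

\begin{lemma}\label{lem:total}
For $1\leq k\leq K_*$, the sum of $Q(V)$ over all bounded spread $V\in\ZZ^{n\times k}$ is at most $n^{-kn/5000}$.
\end{lemma}
\noindent\textit{Proof of Lemma \ref{lem:total}:}
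The sum is $\EE Z$, where $Z$ counts the bounded spread $V$ with $Y^\top V_{I_1}=0$ and $YV_{I_2}=0$. Let $Z_1$ and $Z_2$ count the bounded half-spread matrices with $k$ columns that are annihilated by $Y^\top$ and by $Y$, respectively. Lemma~\ref{lem:half}, together with $n_2-n_1\leq1$ and $p_{1/4}\geq e^{-n}$, gives $\EE Z_1,\EE Z_2\leq e^nn^{-kn/250}$.

Let $j$ be the corank of the square matrix formed by the first $n_1$ columns of $Y$. The kernels of $Y$ and $Y^\top$ have dimension at most $j+1$. By (\ref{eq:H}), we therefore have both $Z\leq H^{j+1}(Z_1+Z_2)$ and $Z\leq H^{2j+2}$. We use the first bound when $j\leq k\log n$ and the second otherwise. By Lemma~\ref{lem:corank} and $n_1\geq n/3$,
\[
\EE Z\leq H^{k\log n+1}\cdot2e^nn^{-kn/250}+\sum_{j>k\log n}H^{2j+2}\,2^{n+2}e^{-jn/3072}\leq e^{O(n)}n^{-kn/4000}~.
\]
The last step uses $H^{k\log n}=n^{2\cdot10^{-6}kn}$ and $H^2e^{-n/3072}\leq e^{-n/4000}$. \hfill$\square$

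\subsection{The weight of Krylov matrices}
\begin{lemma}\label{lem:compare}
For fixed $V,W\in\ZZ^{n\times k}$ and any $b$, we have $\PP(MV=W)\leq Q(V)$ and $\PP_\xi(\xi^\top V=b)\leq Q(V)^{1/n}$.
\end{lemma}
\noindent\textit{Proof of Lemma \ref{lem:compare}:}
For either choice of $M$, the equation $MV=W$ prescribes $AV$. Condition on the edges inside $I_1$ and inside $I_2$. The equation then prescribes $B^\top V_{I_1}$ and $BV_{I_2}$, where $B$ is the $I_1\times I_2$ block of $A$. By Fourier inversion, its probability is at most
\[
\int\prod_{i\in I_1,\,j\in I_2}|\cos\pi(\theta_i\cdot V_j+\theta_j\cdot V_i)|\,d\theta_1\cdots d\theta_n\leq Q(V)~.
\]
Likewise, $\PP_\xi(\xi^\top V=b)\leq\int\prod_i|\cos\pi(V_i\cdot\theta)|\,d\theta\leq p_{1/2}(V)$. Finally, $\sin^2(y+y')\leq2\sin^2y+2\sin^2y'$ implies $\psi_{1/4}(y+y')\geq\psi_{1/2}(y)\psi_{1/2}(y')$. With this substitution the integral (\ref{eq:Q}) factorizes, giving
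\[
Q(V)\geq p_{1/2}(V_{I_2})^{n_1}\,p_{1/2}(V_{I_1})^{n_2}\geq p_{1/2}(V)^n~. \tag*{$\square$}
\]

\begin{lemma}\label{lem:spread}
With probability $1-e^{-\Omega(n)}$, the matrix $V_k(x)$ is bounded and spread for all nonzero $x\in\{0,\pm1\}^n$ and all $2\leq k\leq K_*$.
\end{lemma}
\noindent\textit{Proof of Lemma \ref{lem:spread}:}
Boundedness holds because the entries of $M^jx$ have absolute value at most $n^j$.

Let $s=\lfloor n/10\rfloor$. Consider the event $\mathcal A$ that for every $R\subseteq[n]$ of size $s$ and every nonzero $u\in\mathbb F_2^n$ supported in $R$, the vector $Au \bmod 2$ is not constant outside $R$. For fixed $R$ and $u$, these $n-s$ coordinates are independent and uniform. Hence $\mathcal A$ fails with probability at most $\binom ns2^s2^{1-(n-s)}\leq2^{1-0.33n}$.

On $\mathcal A$, no nonzero rational $u$ has both $u$ and $Mu$ supported in such a set $R$. Indeed, scale $u$ to have coprime integer entries. Outside $R$, the vector $Au$ would be identically $0$ if $M=A$, and identically $\one^\top u/2$ if $M=S$.

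Suppose that $\mathcal A$ holds and that the column space $U$ of $V_k(x)$ has dimension $k$. Let $U_0$ be the subspace of $U$ supported in $R$. By the previous paragraph, $M$ is injective on $U_0$ and $U_0\cap MU_0=\{0\}$, so
\[
2\dim U_0\leq\dim(U+MU)\leq k+1~.
\]
Deleting the rows in $R$ leaves rank $k-\dim U_0$. This is at least $(k-1)/2$, and at least $k/2$ if $MU\subseteq U$. Thus $V_k(x)$ is spread if $k\geq2$ or $MU\subseteq U$.

It remains to show that $V_{K_*}(x)$ has full rank for all $x$. If it does not, then for some $1\leq k<K_*$, the matrix $V=V_k(x)$ has rank $k$ and its column space contains $M^kx$. On $\mathcal A$, this $V$ is spread. Given $V$, there are at most $(2N+1)^k\leq H$ choices for the bounded vector $M^kx$, and each of them prescribes $MV$. By Lemmas~\ref{lem:total} and~\ref{lem:compare}, the probability of this is at most $H\sum_{k\geq1}n^{-kn/5000}=e^{-\Omega(n)}$. \hfill$\square$

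\medskip
We can now finish the proof. For $2\leq k\leq K_*$ and a bounded spread $V\in\ZZ^{n\times k}$, let $V^-$ and $V^+$ consist of its first and last $k-1$ columns, respectively. Call $V$ \emph{bad} if $Q(V)>n^{-kn/10000}Q(V^-)$. This is a deterministic property. If $V=V_k(x)$ for some $x$, then $MV^-=V^+$. By Lemmas~\ref{lem:total} and~\ref{lem:compare},
\[
\PP(\text{some }V_k(x)\text{ is bad})\leq\sum_{V\text{ bad}}Q(V^-)\leq n^{kn/10000}\sum_{V\text{ bad}}Q(V)\leq n^{-kn/10000}~.
\]
Sum over $k$ and apply Lemma~\ref{lem:spread}. Since $Q(V_1(x))\leq1$ and $\sum_{i=2}^ki\geq k^2/2$, with probability $1-e^{-\Omega(n)}$ we have
\begin{equation}\label{eq:weight}
Q(V_k(x))\leq\prod_{i=2}^kn^{-in/10000}\leq n^{-\gamma k^2n}
\end{equation}
for all nonzero $x\in\{0,\pm1\}^n$ and all $2\leq k\leq K_*$. The second part of Lemma~\ref{lem:compare} now gives (\ref{eq:anti}). \hfill$\square$

\section{Proof of Proposition \ref{prop:main} and Corollary \ref{cor:alphabet}}\label{app:main}
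Let $k=\lceil200\kappa\rceil$. The assumption $d_0\leq d\leq n/\log n$ gives $2\leq k\leq201\kappa\leq K_*$. Call $(A,X)$ \emph{separating} if no nonzero $x\in\{0,\pm1\}^n$ satisfies $x^\top A^jX=0$ for all $0\leq j<k$.

\begin{lemma}\label{lem:sep}
If $A$ satisfies the conclusion of Proposition~\ref{prop:krylov}, then $(A,X)$ is separating for all but a fraction $3^ne^{-2n}$ of the matrices $X\in\{0,1\}^{n\times d}$. If $(A,X)$ is separating and $F_k(A',X)=F_k(A,X)$, then $A'=A$.
\end{lemma}
\noindent\textit{Proof of Lemma \ref{lem:sep}:}
Since $A$ is symmetric, the conditions on $x$ say that $X^\top V_k(x)=0$. The columns of $X$ are independent, so for fixed $x$ this has probability at most $n^{-\gamma dk^2}\leq e^{-2n}$. A union bound gives the first claim. For the second, if $j<k$ then $A'A^jX=A'(A')^jX=A^{j+1}X$. Hence $(A'-A)A^jX=0$, and every row of $A'-A$ must vanish. \hfill$\square$

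\paragraph{Part (i).}
By Proposition~\ref{prop:krylov} and Lemma~\ref{lem:sep}, a random $(A,X)$ is separating with probability $1-e^{-\Omega(n)}$. Suppose that it is, and that $(A',X')$ cannot be distinguished from it with $K\geq k$ hops. After relabeling the nodes of the second graph, $F_k(A',X')=F_k(A,X)$. This gives $X'=X$, and then $A'=A$.

\paragraph{Part (ii).}
Fix $X$. For $j\geq1$, the entries of $A^jX$ lie in $\{0,\dots,n^j-1\}$. So $F_K(\cdot,X)$ takes at most $n^{ndK(K+1)/2}\leq n^{ndK^2}\leq e^{n^2/4}$ values. If a graph is identified, then all graphs with the same value are isomorphic to it, and there are at most $n!$ of those. The identified fraction is thus at most $n!\,e^{n^2/4}\,2^{-\binom n2}=e^{-\Omega(n^2)}$.

\paragraph{Part (iii).}
By Hoeffding's inequality, in almost all graphs any two rows of $A$ differ in at least $n/4$ positions. Given such an $A$, two fixed entries of a column of $AX$ agree with probability $O(n^{-1/2})$, as their difference is a shifted binomial variable. Using five columns and a union bound over pairs of nodes, the rows of $AX$ are distinct with probability $1-O(n^{-1/2})$. In that case, the first WL iteration gives all nodes distinct colors, which also record their features. The second iteration lists the edges between these colors, and so determines the graph up to isomorphism. GNNs of depth $2$ can match these two iterations \citep{xu,morris}. \hfill$\square$

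\medskip
\noindent\textit{Proof of Corollary \ref{cor:alphabet}:}
Every $\varphi(X)$ is a linear function of the one-hot encoding of the features, so this encoding is the most expressive choice of $\varphi$. The count in part (ii), with $d=|\mathcal X|$, gives the lower bound.

For the upper bound, choose $\varphi_0:\mathcal X\to\{0,1\}^{d_0}$ whose fibers have size at most $2|\mathcal X|/2^{d_0}$. The law of $\varphi_0(X)$ is then at most $2^n$ times the uniform law. By Proposition~\ref{prop:krylov} and Lemma~\ref{lem:sep} with $d=d_0$, the pair $(A,\varphi_0(X))$ fails to be separating with probability at most $e^{-\Omega(n)}+6^ne^{-2n}=o(1)$. If another graph has the same augmented one-hot features after relabeling, then $X'=X$ and $F_k(A',\varphi_0(X))=F_k(A,\varphi_0(X))$, whence $A'=A$. \hfill$\square$

\section{Proof of Proposition \ref{prop:anchor}}\label{app:anchor}
The augmented features are $F_K(A,X)$ with $X=[P_1\one,\dots,P_d\one]$. The count in Proposition~\ref{prop:main}(ii), with an extra factor $2^{nd}$ for the choice of $X$, proves the lower bound.

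For a set $R$ of $d$ nodes, let $\bar A$ be the adjacency matrix induced on $[n]\setminus R$, and let $\bar X$ be the $([n]\setminus R)\times R$ block of $A$. For fixed $R$, the pair $(\bar A,\bar X)$ is uniform on $\mathcal G_{n-d,d}$. It is therefore separating with probability $1-e^{-\Omega(n)}$, with a parameter $k\leq200\kappa+1$. By a union bound, in almost all graphs this holds for all $\binom nd$ sets $R$ at once. Moreover, in almost all graphs each of the $d$ largest degrees is attained by a single node \citep{babai}. Take a graph with both properties, and let $R$ consist of these nodes. The columns of $X$ are then the standard basis vectors indexed by $R$.

Suppose that $A'$ has the same augmented features after relabeling, with $K\geq k+1$. As in Lemma~\ref{lem:sep}, the matrix $A'-A$ annihilates the column space $U_k$ of $F_k(A,X)$. Every $U_j$ contains all vectors supported in $R$, and $AU_j\subseteq U_{j+1}$. By induction, $U_{j+1}$ thus contains the columns of $\bar A^j\bar X$, extended by zeros on $R$. It follows that each row of $A'-A$ vanishes on $R$, and that its restriction $x$ to the other nodes satisfies $x^\top\bar A^j\bar X=0$ for all $j<k$. Since $(\bar A,\bar X)$ is separating, $A'=A$. \hfill$\square$

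\section{Proof of Proposition \ref{prop:plain}}\label{app:plain}
\paragraph{Part (i).}
There are at most $\min\{n^{nK^2},2^{\binom n2}\}$ classes, by the count in Appendix~\ref{app:main}. For the lower bound, let $k=\min\{K,K_*\}\geq200$ and $M=A$. A value of $F_k(A,\one)$ whose first $k$ columns form $V$ prescribes $AV$, so by Lemma~\ref{lem:compare} it has probability at most $Q(V)$. By (\ref{eq:weight}), the values with $Q(V)\leq n^{-\gamma k^2n}$ carry at least half of the probability. Hence there are at least $\frac12n^{\gamma k^2n}$ values. At most $n!$ of them share a multiset of rows, and $\gamma k^2\geq2$, so the number of classes is at least $\frac12n^{\gamma k^2n/2}$.

\paragraph{Part (ii).}
Since $S=\one\one^\top-I-2A$, induction shows that the vectors $A^j\one$ and the vectors $S^j\one$, for $j<K_*$, span the same space. Thus every row $x$ of $A'-A$ satisfies $x^\top S^j\one=0$ for all $j<K_*$.

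We may generate $S$ as $\Delta S_0\Delta$, where $S_0$ is the Seidel matrix of a random graph and $\Delta=\mathrm{diag}(\sigma)$ for an independent uniform $\sigma\in\{\pm1\}^n$. Then $y=\Delta x$ has the same support as $x$ and satisfies $\sigma^\top S_0^jy=0$ for all $j<K_*$. Condition on an $S_0$ that satisfies the conclusion of Proposition~\ref{prop:krylov}, and write $\sigma=\one-2\xi$. Each fixed nonzero $y\in\{0,\pm1\}^n$ satisfies these equations with probability at most $n^{-\gamma K_*^2}\leq e^{-cn}$, for an absolute constant $c>0$. For a small enough constant $\alpha>0$, at most $(2e/\alpha)^{\alpha n}\leq e^{cn/2}$ such vectors have support of size at most $\alpha n$. So for almost all $A$, every nonzero row of every such $A'-A$ has more than $\alpha n$ nonzero entries. By symmetry, there are then more than $\alpha n$ nonzero rows. This proves the first claim with $\epsilon=\alpha^2$.

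For the second claim, let $s=\lfloor\alpha n\rfloor$ and condition on all entries of $A$ outside the block $[s]\times[s]$. The rows of $A$ with index $i>s$ are now fixed, and $(A^{j+1}\one)_i=A_i\cdot A^j\one$. By induction on $j$, the matrix $F_K(A,\one)$ is therefore determined by its first $s$ rows, and takes at most $n^{sK^2}$ values. The probability that its value is shared by at most $n!$ completions of the block is at most $n!\,n^{sK^2}2^{-\binom s2}=o(1)$. Otherwise, one of these completions is not isomorphic to $A$, and it differs from $A$ in at most $s^2\leq\epsilon n^2$ entries. \hfill$\square$

\end{document}
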